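\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,parskip,booktabs}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Bell}{Bell}
\DeclareMathOperator{\hit}{hit}
\newcommand{\stir}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\newcommand{\eps}{\varepsilon}

\title{How Much Must a Second Opinion See?\\
Tight Bounds for Eliciting Decision-Relevant Partitions\\ in Approximate Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Hudson, Sosis and Petrov elicit the simplest partition of $n$ outcomes that no refinement overturns by showing one agent's report to a second agent, who may challenge it. We ask whether any mechanism can show its agents less. We consider mechanisms with bounded rewards that consult an arbitrary decision rule after all messages are sent, and that must work when agents optimize only to inverse-polynomial precision. They may use polynomially many agents, message bits and evaluations of the rule, and any amount of public randomness. We prove that some agent must be shown $\log_2\Bell(n)-O(\log n)$ further bits, which is the length of a whole report up to the last term. Settling for a larger partition helps very little. When two cells suffice, a mechanism that shows each agent $b$ bits cannot guarantee fewer than $n-b-O(\log n)$ cells, and this is tight. In contrast, the simplest partition leading to the full information decision can be elicited in one simultaneous round. For expected utility principals with general priors and action sets, we show that the first target is $\Sigma_2^p$-hard, so no polynomial-time simultaneous mechanism elicits it to the same precision unless the polynomial hierarchy collapses.
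\end{abstract}

\section{Introduction}

An expert who summarizes a forecast has to choose which outcomes to lump together, and the person reading the summary cannot see what was lost. \citet{hsp} propose two standards for such a summary. The set $\Pi^*$ contains the simplest partitions of the outcomes for which no refinement changes the reader's decision. The set $\Pi^{*+}$ contains the simplest partitions that lead to the full information decision. They show that a scoring rule for one agent can elicit neither. Their \emph{second opinion mechanism} elicits $\Pi^*$ in two moves: one agent proposes a partition, and another reads it and is paid for a refinement that overturns it. Their \emph{rebuttal mechanism} elicits $\Pi^{*+}$ in three.

The second opinion mechanism adds two things to a scoring rule, another agent and a channel from the first agent to the second. A designer has reasons to narrow that channel. Agents who do not see each other's reports can be run in parallel, and cannot use the reports to signal to each other. Since all agents already know everything about the decision problem, one might expect a large enough panel of independent reports to do the same job.

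Table~\ref{tab:toy} shows the obstacle. A principal facing four outcomes approves a project on every partition except $12|3|4$ and $13|2|4$. Of the three ways to pair up the outcomes, two can be overturned, and each has its own objection. A critic who has read the report names the right objection, while a critic who has not must guess or list both.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Report & $12|34$ & $13|24$ & $14|23$\\
\midrule
Overturned by $12|3|4$ & yes & no & no\\
Overturned by $13|2|4$ & no & yes & no\\
\bottomrule
\end{tabular}
\caption{An objection counts only against the reports that it refines.}
\label{tab:toy}
\end{table}

With $n$ outcomes, the list of objections can be exponentially long. That alone proves little, because in equilibrium the critic knows the proposer's strategy, and because a mechanism can ask many agents for hashes, samples, or predictions of each other's behavior. We show that none of these devices saves more than a logarithmic number of bits.

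\subsection{Our Contribution}

We call the largest number of bits shown to any agent, apart from public randomness, the \emph{exposure} of a mechanism. Throughout, the outcome set is finite, simplicity is measured by the number of cells, and any change of action counts as overturning a decision. Rewards are bounded, and the decision rule is consulted after the agents have spoken. In this summary, resources are polynomial in $n$ and a mechanism must work in every equilibrium with an inverse-polynomial tolerance.

Our main result determines the exposure needed to obtain a partition with at most $K$ cells that cannot be overturned, for every decision rule that has one with $k$ cells. The answer is the logarithm of a covering number, up to an additive $O(\log k\log n)$. The lower bound allows rewards that are not zero-sum, and holds even if agents are required to be approximately rational at every information set.

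Two cases are of particular interest. For eliciting $\Pi^*$ itself, the second opinion mechanism has optimal exposure up to an additive $O(\log n)$, out of roughly $n\log n$ bits. For $k=2$, each bit of exposure removes one cell. A panel reporting simultaneously can therefore be left with $n-O(\log n)$ cells where two agents reporting in order deliver two. Up to a constant factor, the panel removes no more cells than the principal could remove with no agents at all.

The other target behaves differently. A short argument elicits $\Pi^{*+}$ in dominant strategies with no exposure. Thus the three rounds used for $\Pi^{*+}$ can be cut to one, while the two rounds used for $\Pi^*$ cannot.

The main lower bound uses unstructured decision rules. We also prove a conditional version for simultaneous mechanisms and expected utility principals, which holds even when the mechanism is told the utility function.

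\subsection{Literature Review}

The closest result is Theorem 3.1 of \citet{hsp}. It concerns a single agent whose score cannot depend on what the principal would have decided on other partitions. We allow such evaluations and many agents, in exchange for asking that incentives not be exponentially weak. That requirement is similar to the utility gap of rational proofs \citep{cms}.

The order of speakers is known to matter. \citet{gr} give a debate over five facts in which the best sequential rule beats every simultaneous one, and \citet{segal} shows that a second stage can sharply reduce the communication needed for Nash implementation. For AI debate \citep{ica}, \citet{dqc} count the bits that the judge reads when the debaters see the whole transcript. We count the bits that the agents read.

In complexity theory, the value of a succinct simultaneous zero-sum game can be approximated with symmetric alternation \citep{fiku}, while $\Sigma_2^p\neq\Pi_2^p$ relative to an oracle \citep{bs}. These results suggest the qualitative separation for two zero-sum agents with no exposure. What we add is a sharp bound at every level of exposure, for many agents with general rewards.

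Our proof adapts two existing ideas. Sampling produces approximate equilibria with small support \citep{althofer,lmm}, and we combine this with sensitivity sampling \citep{ls} to control rarely reached information sets. A short certificate cannot notice most local changes to a random input, which is the idea behind top-down bounds for depth-three circuits \citep{hjp,mw}. We need a version for randomized tests and for large, overlapping changes.

Finding small sufficient sets of features is $\Sigma_2^p$-complete for formulas \citep{umans}, defeasible classifiers \citep{li}, and utilities given by circuits \citep{simas}. In our reduction, outcomes, utilities and probabilities are all listed explicitly, and the principal only takes averages.

\section{Model}

Let $\Omega$ be a set of $n$ outcomes. It has $\Bell(n)$ partitions, of which $\stir nk$ have $k$ cells, and $\Pi_\Omega$ is the partition into singletons. Logarithms are base $2$. As in Section 3.1 of \citet{hsp}, a set of conditional predictions $P$ on $\Omega$ is fixed. We write $D(\Pi)$ for the action that the principal takes after seeing $P$ coarsened to $\Pi$. Any map from partitions to actions is a possible \emph{decision rule}. The agents are risk-neutral and know $D$.

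A refinement $Q$ of $\Pi$ \emph{overturns} $\Pi$ if $D(Q)\ne D(\Pi)$, and $\Pi$ is \emph{stable} if no refinement overturns it. Refinements of stable partitions are stable. Simplicity is $S(\Pi)=1-|\Pi|/n$. Then $\Pi^*$ is the set of simplest stable partitions, and $\Pi^{*+}$ is the set of simplest partitions with $D(\Pi)=D(\Pi_\Omega)$.

A \emph{mechanism} is designed without knowledge of $D$, and runs in three steps.
\begin{enumerate}
\item It draws a public seed, which all agents see, and a private seed. Both take finitely many values.
\item Agents $1,\dots,N$ act once each, in order. Agent $i$ is shown a \emph{prompt} from a finite set $H_i$, which may be any function of the seeds and the earlier messages. It replies with a message from a finite set $M_i$.
\item Using the seeds and messages, the mechanism adaptively evaluates $D$ on partitions of its choice. It then outputs a partition and pays each agent a reward in $[0,1]$.
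\end{enumerate}
Its \emph{exposure} is $b=\max_i\log|H_i|$, and it is \emph{simultaneous} if $b=0$. For an integer $T\geq n$, it has \emph{budget} $T$ if it uses at most $T$ agents, at most $T$ bits per message, and at most $T$ evaluations. Computation is unrestricted except in Section~\ref{sec:eu}. An agent who speaks twice is entered as two agents, and whatever it remembers is part of its second prompt.

A strategy profile is an \emph{$\eps$-Nash equilibrium} ($\eps$-NE) if no agent can gain more than $\eps$ in expectation by deviating. We call it an \emph{$\eps$-sequential equilibrium} ($\eps$-SE) if it gives positive probability to every message at every prompt, and no agent can gain more than $\eps$ conditional on any public seed and prompt that can occur. All beliefs in an $\eps$-SE follow from Bayes' rule, and it induces an $\eps$-NE in every subgame.

Our lower bounds produce a bad $\eps$-SE, and our matching upper bounds hold in every $\eps$-NE. They therefore apply to any solution concept in between, including approximate subgame perfection.

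\section{Mechanisms and Results}

\subsection{The Exposure Needed for Stability}

For $2\le k\le K\le n$, a \emph{$(k,K)$-cover} is a family of $K$-cell partitions that contains a refinement of every $k$-cell partition. Let $\cov(k,K)$ be the smallest size of such a family.

In the \emph{menu mechanism}, agent 1 picks $\Pi_1$ from a smallest cover. Agent 2 is shown the choice and names a partition. If that partition overturns $\Pi_1$, the rewards are $(0,1)$, and otherwise they are $(1,0)$. The output is $\Pi_1$.

\begin{restatable}{proposition}{menuprop}\label{prop:menu}
The menu mechanism has budget $n^2$ and exposure $\log\cov(k,K)$. If $D$ has a stable $k$-cell partition, then in every $\eps$-NE the output is a stable $K$-cell partition with probability at least $1-2\eps$.
\end{restatable}

This is a second opinion with a restricted first report. Our main theorem says that restricting the report is essentially the only way to reduce exposure.

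\begin{restatable}{theorem}{mainthm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $2\le k\le K\le n\le T$, and consider any mechanism with budget $T$ and exposure
\[
b\le\log\cov(k,K)-C\log k\,\log T .
\]
Then there are a two-action decision rule with a stable $k$-cell partition, and a $(1/T)$-SE under that rule, in which the output is a stable partition with at most $K$ cells with probability at most $1/T$.
\end{restatable}

All proofs are in Appendix A. The idea is to scatter objections at random, so sparsely that the mechanism cannot find them unaided, but densely enough to overturn every partition with at most $K$ cells. The resulting game has an approximate equilibrium that can be written down in $2^bT^{O(1)}$ bits. We then pick a random $k$-cell partition and delete every objection to it, which makes it stable.

The equilibrium has too short a description to depend on the deleted objections, so it survives. An agent gains nothing by pointing to the new stable partition, because the mechanism cannot tell a report that has no objection from a report whose objection nobody brought.

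Taking $K=k$ gives the bound for $\Pi^*$.

\begin{restatable}{corollary}{bellcor}\label{cor:bell}
Fix an integer $c\ge2$ and let $n$ be sufficiently large. Every mechanism with budget $n^c$ and exposure at most
\[
\log\Bell(n)-(34c+3)\log n
\]
has, for some two-action decision rule, an $n^{-c}$-SE whose output is in $\Pi^*$ with probability at most $n^{-c}$. The second opinion mechanism, with rewards rescaled to $[0,1]$, has budget $n^2$ and exposure $\log\Bell(n)$, and in every $\eps$-NE its first report is in $\Pi^*$ with probability at least $1-12n\eps$.
\end{restatable}

Taking $k=2$ gives the exchange rate between what an agent reads and what the principal reads.

\begin{restatable}{corollary}{twocor}\label{cor:two}
Consider decision rules that have a stable two-cell partition.
\begin{enumerate}
\item[(i)] Every mechanism with budget $T$ and exposure $b$ has, for some such rule, a $(1/T)$-SE in which, with probability at least $1-1/T$, the output is unstable or has more than $n-b-C\log T$ cells.
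\item[(ii)] For every integer $b\ge1$, the menu mechanism with $k=2$ and $K=\max\{2,n-b+1\}$ has exposure at most $b$.
\item[(iii)] With no agents, $T$ evaluations suffice to find a stable partition with $n-\lfloor\min\{\frac12\log T,\frac n3\}\rfloor$ cells.
\end{enumerate}
\end{restatable}

In particular, a simultaneous mechanism for $\Pi^*$ needs $T=2^{\Omega(n)}$. It must use exponentially many agents, message bits or evaluations, or else rely on exponentially weak incentives.

\subsection{Elicitation without Exposure}

The last of these options is real, so the tolerance in Theorem~\ref{thm:main} cannot be set to zero. In the \emph{random opinion mechanism}, a single agent reports $\Pi$, and the mechanism draws $Q$ uniformly from all partitions. The reward is
\[
\tfrac12\Big(\mathbf 1[Q\text{ does not overturn }\Pi]+S(\Pi)/\Bell(n)\Big).
\]
\citet{cms} use blind random questions in a similar way.

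\begin{restatable}{proposition}{randomprop}\label{prop:random}
In the random opinion mechanism, the optimal reports are exactly the partitions in $\Pi^*$.
\end{restatable}

This is consistent with the impossibility result of \citet{hsp}, whose scoring rules cannot evaluate $D(Q)$. It shows that, once two evaluations are allowed, the role of the second agent is to make the incentive large enough to matter.

For $\Pi^{*+}$, strong incentives need no exposure. In the \emph{parallel mechanism}, two agents simultaneously report $\Pi_1$ and $\Pi_2$, and the output is $\Pi_1$. We pay differences of scores, as in \citet{hudson}. For $j\ne i$, agent $i$ receives
\[
\tfrac12+\tfrac14\big(y(\Pi_i)-y(\Pi_j)\big),\qquad y(\Pi)=S(\Pi)+\mathbf 1[D(\Pi)=D(\Pi_\Omega)].
\]
If the two reports lead to the same action, the indicators cancel. The extra evaluation of $\Pi_\Omega$ is therefore made only after a disagreement.

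\begin{restatable}{proposition}{parallelprop}\label{prop:parallel}
In the parallel mechanism, the best responses to any strategy are exactly the reports in $\Pi^{*+}$. No exact equilibrium triggers the extra evaluation, and in every $\eps$-NE the output is in $\Pi^{*+}$ with probability at least $1-4n\eps$.
\end{restatable}

The two targets differ because the single partition $\Pi_\Omega$ refutes every report that leads to the wrong action. No comparably short list refutes every unstable report.

\subsection{Expected Utility Principals}\label{sec:eu}

An \emph{expected utility principal} is given by utilities $u(\omega)$, positive prior weights on the outcomes, and an ordered list of actions with predictions $p_a$. All numbers are rationals written in binary. Let $v_\Pi(\omega)$ be the weighted average of $u$ over the cell of $\Pi$ containing $\omega$. The principal takes the first action that maximizes $\sum_\omega p_a(\omega)v_\Pi(\omega)$. The opening example of \citet{hsp} is the case of two actions and equal weights.

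We now give this whole description to the mechanism, and require that it run in polynomial time, with bit strings as messages and uniformly random bit strings as seeds. The second opinion mechanism can be run in this way.

\begin{restatable}{theorem}{euthm}\label{thm:eu}
Deciding whether an expected utility principal has a stable partition with at most two cells is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, there is no polynomial-time simultaneous mechanism and inverse polynomial $\eps$ such that, for every expected utility principal and every $\eps$-SE, the output is in $\Pi^*$ with probability at least $2/3$.
\end{restatable}

The reason is that a concisely described equilibrium of such a mechanism would certify that no small stable partition exists, and checking the certificate would only require ruling out deviations. This would exchange the two quantifiers in the definition of $\Pi^*$.

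\section{Extensions}

In the image experiments of \citet{hsp}, a report is a set of revealed pixels and a refinement is a superset. Our lower bound carries over to this ordering. The proof of Lemma~\ref{lem:core} uses only three facts about reports, and each has a counterpart for subsets of $n$ pixels. There are at most $n^n$ reports. Each report of size at most $K$ has at least $\binom{n-K}{s}$ refinements of size $K+s$. A fixed report of size $K+s$ refines a uniformly random report of size $k$ with probability at most $\kappa=((K+s)/n)^k$. The conclusion of Theorem~\ref{thm:main} therefore holds for masks whenever $T\ge n$ is large, $\binom{n-K}{s}\ge T^7$, and $\kappa\le2^{-b}T^{-18}$. For example, for arbitrary judges with a stable mask of $\lceil\sqrt n\rceil$ pixels, no simultaneous mechanism with polynomial $T$ can guarantee a stable mask of $n/2$ pixels.

Several cases remain open. Our prompts cannot depend on evaluations of $D$. This is also true of the mechanisms of \citet{hsp}, but it excludes a judge who gives interim verdicts. Exposure counts private random questions as well as information about other reports, and we have not separated the two. Finally, Theorem~\ref{thm:eu} uses unequal weights and a growing number of actions, and we do not know whether it holds with equal weights and two actions.

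\appendix
\section{Appendix A: Proofs}

Throughout, $T_0\ge75$ is a sufficiently large absolute constant.

\subsection{Covers}

\menuprop*
\begin{proof}[Proof of Proposition~\ref{prop:menu}]
There are two agents and two evaluations, and a partition takes at most $n^2$ bits. The cover contains a refinement of the stable $k$-cell partition, and this refinement is stable. Agent 1 can therefore secure $1$, so in an $\eps$-NE agent 2 expects at most $\eps$. By overturning whenever possible, agent 2 would earn the probability that $\Pi_1$ is unstable. Hence that probability is at most $2\eps$.
\end{proof}

\begin{lemma}\label{lem:cover}
For $2\le k\le K\le n$:
\begin{enumerate}
\item[(i)] $\cov(k,K)\le k^{2(n-K)}$.
\item[(ii)] There is a random $k$-cell partition $\Pi_0$ such that, for all $s\geq0$, any fixed partition with $K+s$ cells refines $\Pi_0$ with probability at most $k^{2s}n^2/\cov(k,K)$.
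\item[(iii)] $\stir nk\big/\stir Kk\le\cov(k,K)\le\stir{n-K+k}{k}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ have more than $k$ cells, and fix $k+1$ of them. If $Q$ refines a $k$-cell partition, then two of the fixed cells can be merged while preserving this. There are $\binom{k+1}2\le k^2$ pairs. By iterating, every $Q$ with $K+s$ cells has a list of at most $k^{2s}$ coarsenings with $K$ cells, such that any $k$-cell partition refined by $Q$ is refined by a member of the list. Taking $Q=\Pi_\Omega$ gives (i), and a union bound reduces (ii) to $s=0$.

For $s=0$, let $v>0$ be the minimum, over distributions of $\Pi_0$, of the largest probability that a fixed $K$-cell partition refines $\Pi_0$. By the minimax theorem, some random $K$-cell partition refines each $k$-cell partition with probability at least $v$. After $r=\lfloor(n\ln n)/v\rfloor+1$ independent draws, the expected number of $k$-cell partitions missed is at most $n^ne^{-vr}<1$. Thus $\cov(k,K)\le r\le n^2/v$.

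The lower bound in (iii) holds because a $K$-cell partition refines exactly $\stir Kk$ partitions with $k$ cells. For the upper bound, take all partitions that split the first $n-K+k$ outcomes into $k$ cells and leave the rest as singletons.
\end{proof}

\subsection{Equilibria with Short Descriptions}

The sharpness of our bounds depends on the description length below being linear in $2^b$.

\begin{lemma}\label{lem:sparse}
Fix a mechanism with budget $T\ge T_0$ and exposure $b\le T^2$, and fix its public seed. There is a set $\Sigma$ of at most $2^w$ fully mixed profiles, where $w=2^bT^{12}$, that contains a $\frac1{2T}$-SE for every decision rule.
\end{lemma}
\begin{proof}
Discard prompts that cannot occur, and regard different agents' prompts as distinct. Let $H\le T2^b$ be their total number. Put $\tau=1/(4T)$ and $\eta=1/(48T^2)$.

Fix $D$. Consider the game in which each agent chooses an \emph{intended} message, which is replaced by a uniformly random message with probability $\tau$. Every prompt then has positive probability under every profile. Let $V(h,m)$ be the expected reward of the agent who receives $h$, conditional on $h$, if $m$ is actually sent. It does not depend on that agent's own strategy. Take a Nash equilibrium of this finite game. Every message intended with positive probability at $h$ maximizes $V(h,\cdot)$.

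We replace the agents' strategies one at a time. Each replacement will add no message to any support, and will change every $V(h,m)$ by at most $6\eta$. At the end, every intended message is within $12T\eta=1/(4T)$ of optimal. The random messages cost at most a further $\tau$, so the distributions of sent messages form a $\frac1{2T}$-SE of the original game.

\emph{Linear forms.} Hold fixed the current strategies of all agents other than $j$. For $z=(g,m)\in H_j\times M_j$, let $x(z)$ be the probability that $j$ intends $m$ at $g$. We use the following nonnegative linear forms in $x$, called \emph{denominators}:
\[
A_g(x)=\sum_mx(g,m)\quad\text{for }g\in H_j,\qquad\quad A_h(x)=\Pr(h)\quad\text{for prompts $h$ of later agents.}
\]
The coefficient of $x(g,m)$ in $A_h$ is the probability that both $g$ and $h$ occur if $j$ intends $m$ at $g$. There are at most $H$ denominators.

Say that a form is \emph{dominated} by $A$ if each of its coefficients lies between $0$ and the corresponding coefficient of $A$. For a later agent, $V(h,m')=A_{h,m'}(x)/A_h(x)$ with $A_{h,m'}$ dominated by $A_h$. For an earlier agent,
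\[
V(h,m')=\sum_{g\in H_j}\Pr(g\mid h,m')\,A_{g,h,m'}(x),
\]
where $A_{g,h,m'}$ is dominated by $A_g$ and the probabilities do not depend on $x$. Including the denominators, each of which dominates itself, we have listed at most $H+H^22^T=2^{O(T^2)}$ forms.

\emph{Rounding.} Writing $A[z]$ for a coefficient, define
\[
c(z)=\Big\lceil\sum_{\text{denominators }A}A[z]/A(x)\Big\rceil .
\]
The sum is at least $1$ because of $A_g$, so rounding up at most doubles it. Hence $\sum_zc(z)x(z)\le2H$. Every message is sent with probability at least $\tau2^{-T}$, whatever is intended, so $A[z]/A(x)\le2^T/\tau$ and $c(z)=2^{O(T^2)}$.

Round each $x(z)$, independently and without bias, to one of the two nearest multiples of $1/(T^7c(z))$. Call the result $y(z)$. Zeros stay zero, $y(z)\le1$, and $\operatorname{Var}y(z)\le x(z)/(T^7c(z))$. For a listed form $A'$ dominated by $A$, the independent centered variables $A'[z](y(z)-x(z))/A(x)$ have absolute value at most $T^{-7}$. Their variances sum to at most
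\[
\sum_z\Big(\frac{A[z]}{A(x)}\Big)^2\frac{x(z)}{T^7c(z)}\le T^{-7}\sum_z\frac{A[z]x(z)}{A(x)}=T^{-7}.
\]
By Bernstein's inequality,
\[
\Pr\big(|A'(y)-A'(x)|>\eta A(x)\big)\le2e^{-T^7\eta^2/3}=2e^{-T^3/6912}.
\]
For $T\ge T_0$, the probability that this happens for any listed form is below $1/4$. The expected number of nonzero entries of $y$ is at most $\sum_zT^7c(z)x(z)\le2T^7H$. By Markov's inequality, we can fix a $y$ with at most $4T^7H$ nonzero entries for which $|A'(y)-A'(x)|\le\eta A(x)$ for all listed forms.

The new strategy is $\hat x(g,m)=y(g,m)/A_g(y)$. Since $|A_g(y)-1|\le\eta$,
\[
|A'(\hat x)-A'(x)|\le\frac{\eta}{1-\eta}A'(y)+\eta A(x)\le3\eta A(x).
\]
Earlier agents' values therefore change by at most $3\eta$. Later agents' values are ratios in $[0,1]$ whose numerator and denominator each change by at most $3\eta$ times the old denominator, so they change by at most $6\eta$.

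\emph{Counting.} Each nonzero entry of $y$ is specified by $z$ and a rational number, using $O(T^2)$ bits. The final profile is determined by at most $T\cdot4T^7H$ such entries, which is $O(2^bT^{11})\le w$ bits in total. Decoding consists of normalizing at each prompt and mixing with the uniform distribution, and does not involve $D$. Let $\Sigma$ be the set of all profiles with such a description.
\end{proof}

\subsection{Deleting Objections}

Let $X$ be a finite set. A \emph{$q$-test} $f$ is a randomized algorithm that makes at most $q$ adaptive membership queries to a set $B\subseteq X$ and returns a number in $[-1,1]$. We write $f(B)$ for its expected output.

\begin{lemma}\label{lem:delete}
Let $\eps>0$ and $|\Sigma|\le2^w$, and let each $\sigma\in\Sigma$ have a finite list $F_\sigma$ of $q$-tests. Suppose that each $B\subseteq X$ is assigned some $\sigma(B)\in\Sigma$ with $f(B)\le\eps/2$ for all $f\in F_{\sigma(B)}$. Let $B$ contain each point independently with probability $p$, and let $R$ be an independent random set that contains each point with probability at most $\kappa$. Then, for every positive integer $J$,
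\[
\theta:=\Pr\big(f(B\setminus R)>\eps\text{ for some }f\in F_{\sigma(B)}\big)\le\frac wJ+\frac{12q}{\eps}(J\kappa+2p).
\]
\end{lemma}
\begin{proof}
We show that if $\theta$ were large, then $\sigma(B)$ would help locate more points of $B$ than $w$ bits allow.

Let $\hit_f(A,Y)$ be the probability that $f$, run on $A$, queries a point of $Y$. If $A$ and $A'$ agree outside $Y$, then runs with the same coins agree until the first such query. Thus
\begin{equation}\label{eq:couple}
\hit_f(A,Y)=\hit_f(A',Y),\qquad|f(A)-f(A')|\le2\hit_f(A,Y).
\end{equation}

Put $\gamma=\eps/12$. Draw independent copies $R_1,\dots,R_J$ of $R$, independent of $B$. Let $U_j=R_1\cup\dots\cup R_j$, with $U_0=\emptyset$, and let $\Delta_j=U_j\setminus U_{j-1}$. Call a test $f$ a \emph{$j$-candidate} if
\[
f(B\setminus U_j)>10\gamma\qquad\text{and}\qquad\hit_f(B\setminus U_j,U_{j-1})\le\gamma .
\]
Let $Z_{\sigma,j}=1$ if $F_\sigma$ contains a $j$-candidate and its first one, $f$, satisfies $\hit_f(B\setminus U_j,B\cap\Delta_j)\ge\gamma$. Otherwise let $Z_{\sigma,j}=0$.

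\emph{Upper bound.} Fix $\sigma$, and condition on $R_1,\dots,R_J$ and $B\setminus U_j$. This determines the first $j$-candidate and its input, while each point of $\Delta_j$ still lies in $B$ with probability $p$. The conditional mean of $\hit_f(B\setminus U_j,B\cap\Delta_j)$ is therefore at most $pq$, and $Z_{\sigma,j}=1$ with conditional probability at most $\beta=pq/\gamma$. Moreover, $Z_{\sigma,j}$ is determined by $R_1,\dots,R_J$ and $B\setminus U_{j-1}$. Revealing the sets $B\cap\Delta_j$ in the order $j=J,\dots,1$ gives $E\,2^{\sum_jZ_{\sigma,j}}\le(1+\beta)^J$. Summing over $\sigma$ and applying Jensen's inequality,
\begin{equation}\label{eq:upper}
E\max_{\sigma\in\Sigma}\sum_jZ_{\sigma,j}\le w+J\log(1+\beta)\le w+2\beta J .
\end{equation}

\emph{Lower bound.} Fix $j$. With probability $\theta$, some $f\in F_{\sigma(B)}$ has $f(B\setminus R_j)>12\gamma$. Take the first such $f$. It depends only on $(B,R_j)$, which is independent of $U_{j-1}$, so the conditional mean of $\hit_f(B\setminus R_j,U_{j-1})$ is at most $qJ\kappa$. Thus, with probability at least $\theta-qJ\kappa/\gamma$, such an $f$ exists and this hitting probability is at most $\gamma$. The sets $B\setminus R_j$ and $B\setminus U_j$ agree outside $U_{j-1}$, so by (\ref{eq:couple}) $f$ is then a $j$-candidate.

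In that event, let $f'$ be the first $j$-candidate in $F_{\sigma(B)}$. We have $f'(B)\le6\gamma$ and $f'(B\setminus U_j)>10\gamma$, and these two inputs agree outside $U_{j-1}\cup(B\cap\Delta_j)$. By (\ref{eq:couple}),
\[
4\gamma<2\gamma+2\hit_{f'}(B\setminus U_j,B\cap\Delta_j),
\]
so $Z_{\sigma(B),j}=1$. Summing over $j$ and comparing with (\ref{eq:upper}) gives $J(\theta-qJ\kappa/\gamma)\le w+2\beta J$, which is the claim.
\end{proof}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:core}
Let $2\le k\le K\le n\le T$ and $T\ge T_0$. The conclusion of Theorem~\ref{thm:main} holds for every mechanism with budget $T$ and exposure $b$ if some integer $s\ge1$ satisfies
\[
\binom{n-K}{s}\ge T^7\qquad\text{and}\qquad2^bk^{2s}T^{20}\le\cov(k,K).
\]
\end{lemma}
\begin{proof}
Let $X$ be the set of partitions with $K+s$ cells. For $B\subseteq X$, let $D_B$ choose action $a_2$ on $B$ and action $a_1$ everywhere else. A partition with at most $K$ cells is stable under $D_B$ exactly when no member of $B$ refines it.

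Let $B$ contain each member of $X$ independently with probability $p=T^{-4}$. Independently, draw $\Pi_0$ from Lemma~\ref{lem:cover}(ii), and let $R$ be the set of its refinements in $X$. Each member of $X$ lies in $R$ with probability at most $\kappa=2^{-b}T^{-18}$. Our random decision rule is $D_{B\setminus R}$, under which the $k$-cell partition $\Pi_0$ is always stable.

Fix the public seed. Since $2^b\le n^n$, we have $b\le T^2$, and Lemma~\ref{lem:sparse} provides a $\frac1{2T}$-SE $\sigma(B)\in\Sigma$ for each rule $D_B$.

\emph{The equilibrium survives.} For $\sigma\in\Sigma$, a prompt $h$ that can occur, and a message $m$, define a test as follows. Simulate two plays of $\sigma$ conditional on $h$, in the first of which the agent receiving $h$ sends $m$ instead. Return that agent's first reward minus its second. Prompts do not depend on $D$, so the conditioning requires no queries. This is a $2T$-test whose value on any $B'\subseteq X$ is the conditional gain from the deviation under $D_{B'}$. Let $F_\sigma$ list all these tests.

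Apply Lemma~\ref{lem:delete} with $\eps=1/T$, $q=2T$ and $J=wT^2=2^bT^{14}$. The probability that $\sigma(B)$ is not a $(1/T)$-SE under $D_{B\setminus R}$ is at most
\[
T^{-2}+24T^2(T^{-4}+2T^{-4})=73T^{-2}.
\]

\emph{Its output is bad.} Every partition with at most $K$ cells has at least $\binom{n-K}s$ refinements in $X$. To see this, refine it to $K$ cells, arrange each cell as a path, and cut any $s$ of the $n-K$ edges. Hence, except with probability $n^ne^{-T^3}\le T^{-2}$, every such partition has a refinement in $B$.

Run the mechanism with profile $\sigma(B)$ under both $D_B$ and $D_{B\setminus R}$, using the same coins. The first run is independent of $R$, so the outputs agree except with probability $T\kappa$. If the first output has at most $K$ cells and has a refinement in $B$, select such a refinement without looking at $R$. It lies in $B\setminus R$ except with probability $\kappa$. The second output is therefore stable under $D_{B\setminus R}$, with at most $K$ cells, with probability at most $T^{-2}+(T+1)\kappa\le2T^{-2}$.

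\emph{Averaging.} After each public seed, let the agents play $\sigma(B)$ if it is a $(1/T)$-SE under $D_{B\setminus R}$, and $\sigma(B\setminus R)$ otherwise. This is a $(1/T)$-SE of the whole game. Averaged over $B$ and $\Pi_0$, its success probability is at most $75T^{-2}\le1/T$. Some choice of $B$ and $\Pi_0$ does no better than the average.
\end{proof}

\mainthm*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replacing $T$ by $\max\{T,T_0\}$ strengthens the conclusion and changes $\log T$ by a bounded factor, so assume $T\ge T_0$. Let $s=\lceil7\log T\rceil$. For large enough $C$, the hypothesis gives $\cov(k,K)\ge2^bk^{4s}T^{20}$. Lemma~\ref{lem:cover}(i) then gives $n-K\ge2s$, so $\binom{n-K}s\ge2^s\ge T^7$. Lemma~\ref{lem:core} applies.
\end{proof}

\bellcor*
\begin{proof}[Proof of Corollary~\ref{cor:bell}]
Let $k$ maximize $\stir nk$, so that $\cov(k,k)=\stir nk\ge\Bell(n)/n$. For every $j$ we have $j^{n-j}\le\stir nj\le2^nj^{n-j}$. This is at most $n^{n/2+o(n)}$ for $j>n/2$, and at least $n^{3n/4-o(n)}$ for $j=\lceil n/4\rceil$. Hence $2\le k\le n/2$ for large $n$. Take $K=k$, $T=n^c$ and $s=7c+1$. Then $\binom{n-k}s\ge T^7$ for large $n$, and
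\[
2^bk^{2s}T^{20}\le2^bn^{34c+2}\le\Bell(n)/n .
\]
Lemma~\ref{lem:core} applies. Under the resulting rule, every member of $\Pi^*$ is stable and has at most $k$ cells, which proves the first claim.

In the second opinion mechanism, agent 2 sees $\Pi_1$ and names a refinement $\Pi_2$. We read any other message as $\Pi_2=\Pi_1$. Agent 1 receives
\[
2S(\Pi_1)-S(\Pi_2)-4\cdot\mathbf 1[\Pi_2\text{ overturns }\Pi_1]\in[-4,2],
\]
and agent 2 receives the negative. In these units the tolerance is $6\eps$. Agent 1 can secure the simplicity $S^*$ of a member of $\Pi^*$, so it expects at least $S^*-6\eps$. Suppose that agent 2 switches to overturning when possible and repeating otherwise. This gains agent 2 at most $6\eps$, so agent 1 still expects at least $S^*-12\eps$. But agent 1 now receives $S^*$ if $\Pi_1\in\Pi^*$, and at most $S^*-1/n$ otherwise. Thus $\Pr(\Pi_1\notin\Pi^*)\le12n\eps$.
\end{proof}

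\twocor*
\begin{proof}[Proof of Corollary~\ref{cor:two}]
Since $\stir m2=2^{m-1}-1$, Lemma~\ref{lem:cover}(iii) gives $2^{n-K}\le\cov(2,K)<2^{n-K+1}$. This proves (ii). For (i), apply Theorem~\ref{thm:main} with $K=\lfloor n-b-C\log T\rfloor$ if this is at least $2$. Otherwise, take any rule under which a two-cell partition is stable and the one-cell partition is not.

For (iii), let $r=\lfloor\min\{\frac12\log T,\frac n3\}\rfloor$ and fix $r$ disjoint triples of outcomes. Evaluate the $4^r\le T$ partitions obtained from $\Pi_\Omega$ by merging at most one pair in each triple. This family is closed under refinement, so we learn which members are stable. A stable two-cell partition keeps some pair in each triple together, so some member with $r$ merged pairs is stable.
\end{proof}

\subsection{Mechanisms without Exposure}

\randomprop*
\begin{proof}[Proof of Proposition~\ref{prop:random}]
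A stable report earns $\frac12(1+S(\Pi)/\Bell(n))\ge\frac12$. An unstable report is overturned with probability at least $1/\Bell(n)$, and $S(\Pi)<1$, so it earns less than $\frac12$ in expectation.
\end{proof}

\parallelprop*
\begin{proof}[Proof of Proposition~\ref{prop:parallel}]
Whatever the other agent does, agent $i$ maximizes $y(\Pi_i)$. Reports leading to $D(\Pi_\Omega)$ have $y\ge1$, and all others have $y\le1-1/n$. So $y$ is maximized exactly on $\Pi^{*+}$, and any other report loses at least $1/(4n)$ in reward. All members of $\Pi^{*+}$ lead to the same action, so there is no disagreement in an exact equilibrium.
\end{proof}

\subsection{Expected Utility Principals}

\euthm*
\begin{proof}[Proof of Theorem~\ref{thm:eu}]
Membership in $\Sigma_2^p$ follows from the definition of stability. For hardness we use the following $\Sigma_2^p$-complete problem \citep{stockmeyer}: given a 3-CNF formula $\varphi(x,y)$, decide whether some assignment $x$ makes $\varphi(x,\cdot)$ unsatisfiable. Let $r\ge1$ be the number of $x$-variables.

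\emph{Items.} Start with the textbook reduction to subset sum, which has one decimal digit for each variable and each clause. Each literal is an item whose weight has a $1$ in the digit of its variable and in the digits of the clauses containing it. Each clause has two slack items with a $1$ in its digit. The target $t$ has a $1$ in each variable digit and a $3$ in each clause digit. No carries occur. So a set of literals can be completed by slack items to weight $t$ exactly when it is a satisfying assignment.

For each $x$-literal, of weight $a\le t$, add a companion item of weight $3t-a$. A companion is too heavy to be in a set of weight $t$. The literal and its companion form a \emph{block} of weight $3t$. Write $a_i$ for the weight of item $i$, and put $W=\sum_ia_i$ and $Y=W-3tr$.

\emph{The principal.} The outcomes are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Outcome & item $i$ & pivot & $\top$ & $\bot$\\
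\midrule
Weight & $a_i$ & $t$ & $2000tW^2$ & $2000tW^2$\\
Utility & $0$ & $4$ & $1$ & $-1$\\
\bottomrule
\end{tabular}
\end{center}
For a partition $Q$, write $v=v_Q$. When $v(\top)>v(\bot)$, put $\tilde v=(2v-v(\top)-v(\bot))/(v(\top)-v(\bot))$. Consider these conditions:
\begin{enumerate}
\item[(a)] $v(\top)>v(\bot)$;
\item[(b)] $\tilde v(\omega)>-\frac12$ when $\omega$ is the pivot or an item outside the blocks;
\item[(c)] $\tilde v(i)+\tilde v(j)>-\frac32$ when $i$ and $j$ lie in the two opposite blocks of a variable;
\item[(d)] $\sum_ia_i\tilde v(i)<Y+t-\frac1{6t}$.
\end{enumerate}
After clearing denominators, each inequality reads $\langle g,v\rangle>0$ for a rational vector $g$ whose entries sum to zero. For each such $g$, create an action whose prediction is the uniform distribution minus $\lambda g$, where $\lambda=1/(n\|g\|_\infty)$. Add a last action $a^*$ with the uniform prediction. Then $D(Q)=a^*$ exactly when (a)--(d) all hold. They hold at $\Pi_\Omega$, where $\tilde v=u$. So a partition is stable exactly when all of its refinements satisfy (a)--(d).

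If $Q$ separates $\top$ from $\bot$, let $v^\circ$ equal $1$ on the cell of $\top$, $-1$ on the cell of $\bot$, and $v$ elsewhere. Then $|v-v^\circ|\le5(W+t)/(2000tW^2)\le\zeta$, where $\zeta=1/(200tW)$, and so (a) holds. Since $|v|\le4$, we also have $|\tilde v-v|\le5\zeta/(1-\zeta)\le10\zeta$. Hence replacing $\tilde v$ by $v^\circ$ changes the left sides of (b)--(d) by at most $11\zeta W<1/(12t)$.

\emph{From an assignment to a stable partition.} Suppose that $\varphi(x,\cdot)$ is unsatisfiable. Put $\bot$ and the blocks of the false $x$-literals in one cell, and everything else in the other. The items placed with $\top$ have total weight $Y$. In any refinement, $v^\circ\in[-1,0]$ on the first cell and $v^\circ\ge0$ on the second, which gives (b) and (c).

For (d), an item has $v^\circ>0$ only if it shares a cell with $\top$ or the pivot. If those two are together, then $\sum_ia_iv^\circ(i)\le Y$. Otherwise, let $z$ be the total weight of the items in the pivot's cell. It is an integer different from $t$, so
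\[
\sum_ia_iv^\circ(i)\le Y-z+\frac{4tz}{t+z}=Y+t-\frac{(z-t)^2}{z+t}\le Y+t-\frac1{3t}.
\]
In both cases (d) holds, so the two-cell partition is stable.

\emph{From a stable partition to an assignment.} Let $\Pi$ be stable with at most two cells. By (a) it separates $\top$ from $\bot$, so $\tilde v=\pm1$ on its cells. By (b), the pivot and all items outside the blocks are with $\top$. By (c), each $x$-variable has a block lying entirely with $\top$. Choose an assignment $x$ whose true literals have such blocks. The items with $\top$ weigh at least $Y$.

If $\varphi(x,\cdot)$ were satisfiable, some of these items would weigh exactly $t$. Split them off as one cell with the pivot, and break the cell of $\bot$ into singletons. This refinement has $\sum_ia_iv^\circ(i)\ge2t+(Y-t)$, contradicting (d). So $\varphi(x,\cdot)$ is unsatisfiable, which completes the reduction.

\emph{Simultaneous mechanisms.} Suppose that a mechanism as in the statement exists. Let $T$ be a polynomial in the input length that exceeds its budget, $1/\eps$ and $T_0$. For an instance, a public seed and a profile, let $f$ be the probability that the output has more than two cells. Let $f^-$ and $f^+$ be the infimum and supremum of $f$ over the $(1/T)$-SEs following that seed. Equilibria can be chosen separately for each seed. So $Ef^+\le1/3$ if the instance has a stable partition with at most two cells, and $Ef^-\ge2/3$ if it does not.

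By Hoeffding's inequality and a union bound, there is a polynomial-length list of public seeds on which the averages of $f^-$ and $f^+$ are within $1/20$ of their means, for all instances of a given length. With $b=0$, the profiles of Lemma~\ref{lem:sparse} have polynomial-length descriptions, and can be sampled in polynomial time with exponentially small error. There are only exponentially many combinations of an instance, a seed, a description and a deviation to a single message. Hence there is also a polynomial-length list of random strings on which simulated play estimates $f$, and the gain from each such deviation, within $1/(20T)$ in all cases. Take both lists as advice.

Accept an instance if there exist descriptions, one for each listed seed, such that the estimated average of $f$ exceeds $1/2$ and every deviation has estimated gain at most $3/(4T)$. Given the advice, this is a $\Sigma_2^p$ condition. If no stable partition has at most two cells, the equilibria from Lemma~\ref{lem:sparse} satisfy it, with estimated average at least $2/3-1/10$. Otherwise, any profiles that pass the deviation checks are $(1/T)$-SEs, so their estimated average is at most $1/3+1/10$ and the instance is rejected.

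Thus $\Pi_2^p\subseteq\Sigma_2^p/\mathrm{poly}$. By the theorem of \citet{yap}, this inclusion implies that the polynomial hierarchy collapses.
\end{proof}

\end{document}
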